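# WHAT ORACLE COVERAGE GUARANTEES: MINIMAX ANSWER SELECTION FROM PASS@K AND ROC CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generators are summarized by pass@$K$ curves, and verifiers by ROC curves pooled over a benchmark. We determine how much accuracy these summaries guarantee to the best selector. We assume i.i.d. responses, one correct answer per problem, finite benchmarks and score sets, and selectors that see only scores and answer agreement. As the budget grows, the optimal worst-case accuracy converges to the value of an explicit packing program. Without a verifier, this is the fractional bin-packing number of the per-problem success probabilities. At every budget $K\ge2$, a second program gives the guarantee for score-only selectors to within $\min\{\mathrm{pass@}1,\,1.5K^{-1/3}\}$, uniformly over both curves. It gives the guarantee for all selectors to within a factor of two. Scores alone guarantee a gain over pass@1 exactly when problem difficulty cannot account for their ROC curve. At equal pass@1, convex order characterizes when one generator has at least the large-budget score-only guarantee of another for every ROC curve. Finally, ignoring the oracle curve when choosing a selector costs a worst-case factor of $\Theta(\log K)$.

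## 1 INTRODUCTION

Repeated sampling often produces a correct answer that the system then fails to return (Brown et al., 2024). Oracle coverage, or pass@$K$, measures whether such an answer is present (Chen et al., 2021). Returning it requires a selector, usually built from answer agreement or verifier scores (Wang et al., 2023; Cobbe et al., 2021).

Anonymous (2027) shows that a generator can lead in coverage at every budget and still lose almost completely under plurality voting. That paper also gives sharp ranges for plurality accuracy when the wrong answers are only partly known. Its results concern one rule, and it leaves open what stronger selectors can recover.

How much coverage can *any* selector be relied on to recover? We study

$$G_K=\sup_{\text{selectors}}\ \inf_{\text{benchmarks}}\ \text{selected accuracy at budget }K,\tag{1}$$

where the infimum runs over benchmarks with a given oracle curve and a given pooled ROC curve. These summaries do not say which wrong responses agree. They also do not say on which problems the verifier errs.

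Our main results evaluate Eq. 1. Its large-budget limit is a packing number (Theorem 1). At finite budgets it is governed by coverage up to the first false positive (Theorem 2). The lower bounds come from explicit randomized selectors. Each upper bound comes from one benchmark that limits all selectors in the class, including those trained on that benchmark. We then determine when the summaries certify a gain or a ranking for score-only selection (Theorem 3), and how much the oracle curve matters for designing the selector (Theorem 4).

## 2 FRAMEWORK

**Problems and benchmarks.** Fix a finite score set $S$. A *problem* is a finitely supported law on (answer, score) pairs, with one answer designated correct. That answer may have probability zero. Let $\alpha(s)$ and $\beta(s)$ be the probabilities of a correct and a wrong response with score $s$, and let $p=\sum_s\alpha(s)$. A *benchmark* is a finitely supported law on problems. Responses are i.i.d. given the problem. Scores may depend arbitrarily on the problem and the answer.

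**Reports.** The *report* of a benchmark is $R=(\mu,a,b)$, where $\mu$ is the law of $p$, $a=\mathbb E\alpha$, and $b=\mathbb E\beta$. Since $\mathrm{pass@}k=1-\mathbb E(1-p)^k$, knowing $\mu$ is equivalent to knowing the whole oracle curve. Write $\bar p=\mathrm{pass@}1=\sum_sa(s)$, and assume $0<\bar p<1$. Given $\bar p$, the pair $(a,b)$ is equivalent to the pooled ROC curve with its thresholds.

Put $t=a+b$ and discard scores with $t(s)=0$. The *precision* of a score is $r(s)=a(s)/t(s)$.

**Selectors.** A *selector* sees the $K$ scores and which responses share an answer. It returns one response and may randomize. Plurality, weighted voting and Best-of-$N$ are examples. A *score selector* sees only the scores.

The *guarantee* of a selector is its infimum accuracy over benchmarks with report $R$. We write $G_K(R)$ for the supremum guarantee over selectors, and $G_K^{\rm sc}(R)$ for that over score selectors. Both are nondecreasing in $K$. Both are at least $\bar p$, which uniform selection attains.

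**Several correct spellings.** If benchmarks may have arbitrarily many correct categories, Eq. 1 equals $G_K^{\rm sc}$. Indeed, splitting every answer into $N$ equally likely spellings preserves the report, and any agreement then has probability at most $K^2/N$. Our score-selector results therefore describe all selectors in that model. Elsewhere we keep one correct category.

## 3 RESULTS

### 3.1 The large-budget guarantee is a packing number

An *item* is a pair $(p,s)$, with size $p>0$ in the support of $\mu$ and score $s\in S$. A *bin* $C$ is a nonempty multiset of items of total size at most one. Let $|C|$ be its number of items, $N_C(p)$ the number of size $p$, and $m_C(s)$ the total size of those with score $s$. Define

$$\mathrm{Pack}(R)=\min_{z\ge0}\Big\{\sum_Cz_C:\ \sum_Cz_CN_C(p)=\mu(p)\ \ \forall p>0,\quad \sum_Cz_Cm_C=a,\quad \sum_Cz_C|C|\,m_C\le t\Big\}.\tag{2}$$

**Theorem 1 (Exact limit for all selectors).** *For every report, $G_K(R)\le\mathrm{Pack}(R)$ at every budget, and $G_K(R)\to\mathrm{Pack}(R)$ as $K\to\infty$. When $|S|=1$, the last two constraints are redundant, so the limit is the fractional bin-packing number of $\mu$.*

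A bin describes a response distribution in which any of its items could be the correct answer. A selector can then solve only one problem per bin. Conversely, a dual solution gives a randomized vote that attains this rate. Appendix B contains the proof.

Without a verifier, a constant success probability $p$ has limiting guarantee $1/\lfloor1/p\rfloor$. At $p=0.49$ this is $1/2$, whereas plurality's guarantee tends to zero. Any $\mu$ symmetric about $1/2$ guarantees only pass@1, because sizes $p$ and $1-p$ fill a bin.

Optimal selection does not remove ranking reversals. A generator with $p=1/2$ everywhere has higher coverage at every budget than one with $p=0.51$ on 98% of problems and $p=0$ elsewhere, by Jensen's inequality. Their limiting verifier-free guarantees are 50% and 98%.

### 3.2 A finite-budget law

For $K\ge2$ and $n\ge0$, define

$$g(n)=K\int_0^1(1-un)_+^{K-1}\,du,\qquad\text{so that}\qquad n\,g(n)=1-(1-n)_+^K.$$

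A *plan* is a finitely supported law of $(p,s,y)$ with $p\sim\mu$ and $0\le y\le1-p$, such that

$$\mathbb E\big[p\,\mathbb 1\{s=\sigma\}\big]=a(\sigma),\qquad \mathbb E\big[y\,\mathbb 1\{s=\sigma\}\big]\le b(\sigma)\qquad(\sigma\in S).$$

A plan gives all correct responses of a problem one score, and gives the same score to wrong mass $y$. Put

$$\Gamma_K(R)=\min_{\text{plans}}\ \mathbb E\big[p\,g(p+y)\big].\tag{3}$$

The objective is oracle coverage at a random budget. Write $y=(1-p)\theta$, and let $N$ satisfy $\Pr(N>j)=(1-\theta)^j$. Then

$$p\,g(p+y)=\sum_{j=0}^{K-1}p(1-p)^j(1-\theta)^j=\mathbb E\big[1-(1-p)^{\min(K,N)}\big].\tag{4}$$

**Theorem 2 (Uniform finite-budget guarantee).** *For every $K\ge2$ and every report,*

$$\Gamma_K-\min\Big\{\bar p,\ \tfrac32K^{-1/3}\Big\}\ \le\ G_K^{\rm sc}\ \le\ \Gamma_K,\qquad \tfrac12\Gamma_K\ \le\ G_K^{\rm sc}\ \le\ G_K\ \le\ 2\Gamma_K.$$

*The constant in the last inequality is best possible. If all success probabilities and all precisions are at most $r_0<1$, then also $G_K\le\Gamma_K/(1-r_0)$.*

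The error bound is independent of the number of scores and the smallest success probability. It therefore covers benchmarks whose hard problems have $p$ of order $1/K$.

The additive lower bound is approached by one of two rules. Both use dual prices $\lambda(s)>0$ and $\kappa(s)$ for the constraints in Eq. 3.

- **Priority sampling.** Draw independent uniforms $U_i$ on $[0,1]$, and return the response minimizing $U_i/\lambda(s_i)$.
- **Sparsemax.** Put $v_i=(\lambda(s_i)-\kappa(s_i))/K$. Return response $i$ with probability $(v_i-\tau)_+$, where $\tau$ makes these probabilities sum to one.

Our analysis of priority sampling captures sampling noise but does not use the constraint $p+y\le1$. Our analysis of sparsemax uses that constraint but pays for sampling noise. Appendix C shows that no prices make both losses large.

**A square-root law.** Suppose a binary verifier accepts every correct response and a fraction $t_1$ of all responses. Suppose also that $n(p)=t_1\sqrt p/\mathbb E\sqrt p$ lies in $[p,1]$ on the support of $\mu$. Cauchy–Schwarz in Eq. 3, with equality at $p+y=n(p)$, gives

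$$\lim_{K\to\infty}G_K^{\rm sc}=(\mathbb E\sqrt p)^2/t_1 .$$

If $p$ is equally likely to be $0.01$ or $0.25$ and $t_1=0.2$, then pass@1 is 13%, pooled precision is 65%, and this guarantee is 45%.

### 3.3 When the curves certify a gain or a ranking

Let $\rho$ be the law of $r(s)$ for $s\sim t$. Its mean is $\bar p$. Write $\rho\preceq\mu$ for convex order: every convex function has expectation under $\rho$ at most its expectation under $\mu$.

This relation has a graphical form (Blackwell, 1953). Consider the *difficulty score*, which gives every response the value $p$ of its problem. Then $\rho\preceq\mu$ exactly when the verifier's ROC curve, with scores ordered by precision, nowhere exceeds that of the difficulty score. The latter curve is determined by oracle coverage.

**Theorem 3 (Gains and rankings for score selectors).**

*(a) For every $K\ge2$, $G_K^{\rm sc}=\bar p$ if and only if $\rho\preceq\mu$. Moreover,*

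$$G_K^{\rm sc}\ \ge\ \bar p+\max_{\theta\in[0,1]}\big[\mathbb E_\rho(r-\theta)_+-\mathbb E_\mu(p-\theta)_+\big].$$

*(b) Let $\mu$ and $\mu'$ have the same mean. Then*

$$\lim_KG_K^{\rm sc}(\mu,a,b)\ \ge\ \lim_KG_K^{\rm sc}(\mu',a,b)$$

*holds for every score set and every compatible $(a,b)$ if and only if $\mu\preceq\mu'$.*

Appendix D gives the proof. For an example, let $p$ be equally likely to be $0.01$ or $0.99$. A verifier that accepts exactly the responses to easy problems has 99% sensitivity and 99% specificity, yet it is useless for selection. If each hard problem has 100 interchangeable answers, no selector exceeds 50.5% accuracy, although coverage tends to 100%.

Convex order is strictly stronger than oracle dominance. Take $\mu=\frac{15}{16}\delta_{1/5}+\frac1{16}\delta_1$ and $\mu'=\frac12\delta_0+\frac12\delta_{1/2}$. They have equal pass@1, and $\mu$ has higher coverage at every larger budget. However, $\mu\not\preceq\mu'$. By part (a), a ROC curve with $\rho=\mu$ guarantees a score-only gain for $\mu'$ and none for $\mu$.

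### 3.4 The price of ignoring the oracle curve

The rules above are tuned to $\mu$. This dependence cannot be removed at constant cost. Let $H_K=\sum_{i\le K}1/i$. The *harmonic rule* sorts responses by decreasing precision and returns rank $i$ with probability $1/(iH_K)$.

**Theorem 4 (Selection without the oracle curve).**

*(a) For every $K\ge2$ and every report, the harmonic rule guarantees at least $G_K/(4H_K)$.*

*(b) For $K\ge64$, let $J=\lfloor\log_8K\rfloor$. There are reports $R_1,\dots,R_J$ with the same $(a,b)$ such that every selector has guarantee at most $(128/J)\,G_K^{\rm sc}(R_j)$ for some $j$.*

The benchmarks in part (b) differ only in which answers are correct. Knowing pass@1, the ROC curve and the full unlabeled response distribution therefore does not replace knowing the oracle curve. Appendix E proves both parts.

## 4 RELATED WORK

The closest identification results are those of Anonymous (2027) and Gui et al. (2026), who bound plurality accuracy by extremal allocations of wrong answers. We adopt that viewpoint and also optimize over the selector. *Better Pass@k, Worse Decisions* (2027) shows that aggregate pass curves only partially identify the accuracy of a verifier-guided rule, and gives a ceiling for reranking behind a fixed gate. Our quantity is the worst-case accuracy of the best rule.

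Stroebl et al. (2024) show that false positives limit resampling. Dorner et al. (2025) express the accuracy of Best-of-$N$ and rejection sampling through each problem's own ROC curve. Here only the pooled curve is known. Huang et al. (2025) and Di et al. (2026) prove order-optimal regret bounds under per-prompt coverage and reward-error assumptions. The $\chi^2$-regularized policy of Huang et al. has the same truncated-linear form as our sparsemax rule. Our results use two complete benchmark-level curves and identify the limiting minimax value exactly.

The tools are classical. The verifier-free case of Eq. 2 is the linear program of Gilmore & Gomory (1961), whose dual solutions correspond to dual-feasible functions (Fekete & Schepers, 2001). Priority sampling comes from survey sampling and subset-sum estimation (Ohlsson, 1998; Duffield et al., 2007). Sparsemax is due to Martins & Astudillo (2016), and Theorem 3 uses Blackwell's comparison of experiments.

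## 5 DISCUSSION AND CONCLUSIONS

These guarantees are worst cases over benchmarks consistent with an exact report. A particular benchmark may be much easier, and problem-level labeled data can show this. We do not treat estimation error or report experiments.

Several quantitative questions remain. We prove convergence in Theorem 1 for each fixed report, without a uniform rate. At finite budgets, the value of answer agreement is determined only up to a constant factor in general. We do not know whether the exponent $1/3$ is optimal. The constant in Theorem 4(b) makes that bound asymptotic.

Within this model, oracle coverage has a precise role. Together with the verifier's ROC curve, it determines a floor on achievable accuracy and supplies the parameters of selectors that approach it.

## A Completing a Benchmark

Throughout the appendices, $\langle u,w\rangle=\sum_su(s)w(s)$, and $\mathrm{acc}$ denotes accuracy on one problem.

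Several constructions specify only part of each problem's response law. They include all its correct mass, have $p\sim\mu$ and pooled correct measure $a$, and use a pooled wrong measure $b'\le b$.

Such a construction can always be completed. Give each problem's missing mass to one new wrong answer, with score law proportional to $b-b'$. The average missing mass is

$$1-\bar p-\sum_sb'(s)=\sum_s\big(b(s)-b'(s)\big),$$

so the completed benchmark has report $(\mu,a,b)$. If $b'=b$, no mass is missing.

## B Proof of Theorem 1

There are finitely many bins. The program is feasible: give the singleton bin $\{(p,s)\}$ weight $\mu(p)a(s)/\bar p$. If $|S|=1$, the first constraint implies the second. It also implies the third, because $\sum_Cz_C|C|m_C\le\sum_Cz_C|C|\le1$.

**A hard benchmark.** Let $z$ be optimal. With probability $z_C|C|$, use the items of $C$ as distinct answers, each with its stated mass and score. Designate a uniformly random one as correct. These probabilities sum to $1-\mu(0)$. With the remaining probability, use a problem with no specified mass.

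The law of $p$ is $\mu$, and the pooled correct measure is $\sum_Cz_Cm_C=a$. The wrong measure used is $\sum_Cz_C(|C|-1)m_C\le b$. Complete the benchmark as in Appendix A.

Given $C$, the responses are independent of which item is correct. Every selector therefore succeeds with probability at most $1/|C|$. Averaging gives $G_K\le\sum_Cz_C$.

**A matching selector.** Linear programming duality gives $\phi$, $\nu$ and $\lambda\ge0$ such that

$$\sum_{(p,s)\in C}\big[\phi(p)+p\nu(s)\big]-|C|\sum_{(p,s)\in C}p\lambda(s)\le1\quad\text{for every bin }C,\tag{5}$$

$$\mathrm{Pack}(R)=\sum_{p>0}\mu(p)\phi(p)+\langle\nu,a\rangle-\langle\lambda,t\rangle.\tag{6}$$

Take $\eta>0$ small enough that the intervals $[p/(1+\eta),\,p/(1-\eta)]$ for distinct item sizes are disjoint. Require also that every sum of item sizes that is at most $1+\eta$ is at most one. This is possible because only finitely many such sums are below two.

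Call an observed answer *eligible with size $p$* if its empirical frequency lies in the interval for $p$. Assign it the item $(p,s)$, where $s$ is the score of its first occurrence. The assigned sizes sum to at most $1+\eta$, so every nonempty collection of these items is a bin.

Let $\Lambda$ be the sum of $p\lambda(s)$ over eligible answers. Give each eligible answer selection probability

$$\big(\phi(p)+p\nu(s)-\Lambda\big)_+.$$

These probabilities sum to at most one. To see this, apply Eq. 5 to the answers for which the expression is positive, and use $\lambda\ge0$. Spend any remaining probability on the first response.

**Its accuracy.** Fix a problem. Conditional on the sequence of answers, each first-occurrence score has the score law of its answer. Each assigned size is at most $1+\eta$ times the empirical frequency. Hence

$$\mathbb E\Lambda\le(1+\eta)\langle\lambda,\alpha+\beta\rangle.$$

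If $p>0$, let $q_K(p)$ be the probability that the correct answer is eligible with its true size. This event depends only on the sequence of answers. Since $\Lambda\ge0$,

$$\mathrm{acc}\ \ge\ q_K(p)\big[\phi(p)+\langle\nu,\alpha\rangle\big]-(1+\eta)\langle\lambda,\alpha+\beta\rangle.$$

If $p=0$, the same inequality holds without the first term.

The bracket is bounded uniformly over problems, and $q_K(p)\to1$ for each of the finitely many sizes. Averaging and using Eq. 6 gives

$$\liminf_KG_K\ge\mathrm{Pack}(R)-\eta\langle\lambda,t\rangle.$$

Let $\eta\to0$. ∎

## C Proof of Theorem 2

We use that $g$ is nonincreasing, that $n\,g(n)$ is nondecreasing and at most one, and that $g(n)=1/n$ for $n\ge1$.

### C.1 Hard benchmarks

Take an optimal plan, whose existence is shown in C.2. Write $n=p+y$.

**Score selectors.** For each $(p,s,y)$, put correct mass $p$ and wrong mass $y$ at score $s$, and complete the benchmark. Even if the selector is told which responses come from this mass $n$, each such response is correct with conditional probability $p/n$. All others are wrong. For $p>0$, accuracy is therefore at most $(p/n)(1-(1-n)^K)=p\,g(n)$. This proves $G_K^{\rm sc}\le\Gamma_K$.

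**All selectors.** For $p>0$, use instead $M$ distinct answers of mass $p$ and score $s$, with a uniformly random one correct. For $p=0$, specify no mass. After completion, accuracy is at most

$$\frac{1-(1-Mp)^K}{M}=p\,g(Mp).$$

With $M=\lfloor n/p\rfloor$, the wrong mass used is at most $y$, and $n/2\le Mp\le1$. Hence $p\,g(Mp)\le2p\,g(n)$, which proves $G_K\le2\Gamma_K$.

Under the assumption involving $r_0$, take $M=\lceil(1-r_0)n/p\rceil$. Then

$$(1-r_0)n\le Mp<(1-r_0)n+p\le1.$$

The pooled wrong measure used is at most $(1-r_0)t\le b$, and $g(Mp)\le g(n)/(1-r_0)$. This proves $G_K\le\Gamma_K/(1-r_0)$.

For sharpness of the constant two, take $|S|=1$ and $\mu=\delta_p$ with $p>1/2$. Then $\Gamma_K=p$, while $G_K\to1$ by Theorem 1. Let $p\downarrow1/2$.

### C.2 Prices

For $\lambda\in(0,\infty)^S$ and $\kappa\in\mathbb R^S$, define

$$F(p)=\min_{s\in S,\ 0\le y\le1-p}\big[p\,g(p+y)+\lambda(s)y+\kappa(s)p\big].$$

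We claim that

$$\Gamma_K=\sup_{\lambda,\kappa}D(\lambda,\kappa),\qquad D(\lambda,\kappa)=\mathbb E_\mu F(p)-\langle\lambda,b\rangle-\langle\kappa,a\rangle.\tag{7}$$

Consider all finitely supported laws of $(p,s,y)$ with $p\sim\mu$ and $0\le y\le1-p$. Their vectors of objective and constraint values form a finite weighted sum of convex hulls of compact sets. This set is compact and convex. It contains a feasible point, obtained by drawing $s\sim a/\bar p$ independently of $p$ and taking $y=0$. The minimum in Eq. 3 is therefore attained.

For a function affine in each of two variables on finite-dimensional convex sets, minimum and supremum can be exchanged when the minimizing set is compact (Sion, 1958). Applying this to the Lagrangian proves Eq. 7 with $\lambda\ge0$. Continuity lets us restrict to $\lambda>0$.

Suppose now that a selector satisfies, on every problem,

$$\mathrm{acc}+\langle\lambda,\beta\rangle+\langle\kappa,\alpha\rangle\ \ge\ F(p)-e(p).\tag{8}$$

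Averaging shows that its guarantee is at least $D(\lambda,\kappa)-\mathbb E_\mu e(p)$. It remains to establish Eq. 8 with small $e$ for arbitrary prices.

### C.3 Priority sampling

Define $F^0$ as $F$, but with an infimum over all $y\ge0$. Replacing $y>1-p$ by $1-p$ raises the bracket by at most $p\,g(1)=p$. Hence

$$F(p)-p\ \le\ F^0(p)\ \le\ F(p).\tag{9}$$

**Lemma 5.** *On every problem, priority sampling satisfies $\mathrm{acc}+\langle\lambda,\beta\rangle+\langle\kappa,\alpha\rangle\ge F^0(p)$.*

*Proof.* The case $p=0$ is immediate. Fix $p>0$ and $\beta$, and call $U_i/\lambda(s_i)$ the key of response $i$.

Condition on the number $c$ of correct responses and on the smallest wrong key $x$, with $x=\infty$ if there is none. Their joint law does not depend on how $\alpha$ distributes its mass. The success probability is zero if $c=0$, and otherwise is

$$1-\Big(1-\sum_s\frac{\alpha(s)}p\min\{1,\lambda(s)x\}\Big)^c.$$

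This is concave in $\alpha$. The left side of the lemma is thus concave on the simplex of measures of mass $p$, so it suffices to consider $\alpha=p\delta_s$.

Put $y=\langle\lambda,\beta\rangle/\lambda(s)$. Suppose response 1 is correct and $U_1=u$. Any other response has a smaller key with probability

$$\sum_{\sigma}(\alpha+\beta)(\sigma)\min\{1,\,u\lambda(\sigma)/\lambda(s)\}\le u(p+y).$$

By independence and symmetry,

$$\mathrm{acc}\ \ge\ Kp\int_0^1\big(1-u(p+y)\big)_+^{K-1}\,du=p\,g(p+y).$$

The left side of the lemma is therefore at least $p\,g(p+y)+\lambda(s)y+\kappa(s)p\ge F^0(p)$. ∎

Lemma 5 and Eq. 9 give Eq. 8 with $e(p)=p$, so $G_K^{\rm sc}\ge\Gamma_K-\bar p$. Together with $G_K^{\rm sc}\ge\bar p$, this gives $G_K^{\rm sc}\ge\Gamma_K/2$.

### C.4 Sparsemax

Set $f(0)=0$ and, for $0<x\le1$,

$$f(x)=\min_{s\in S,\ 0\le y\le1-x}\Big[\frac{x}{x+y}+\lambda(s)y+\kappa(s)x\Big].$$

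**Lemma 6.** *On every problem, sparsemax satisfies $\mathrm{acc}+\langle\lambda,\beta\rangle+\langle\kappa,\alpha\rangle\ge\mathbb Ef(X)$, where $KX\sim\mathrm{Bin}(K,p)$.*

*Proof.* Fix a realized pool with correct set $A$ of size $c$. Write $\lambda_i=\lambda(s_i)$, $\kappa_i=\kappa(s_i)$ and $\pi_i=(v_i-\tau)_+$. The left side of the lemma is the expectation of

$$Z=\sum_{i\in A}\pi_i+\frac1K\sum_{i\notin A}\lambda_i+\frac1K\sum_{i\in A}\kappa_i=\sum_{i\in A}(\pi_i-v_i)+\frac1K\sum_{i=1}^K\lambda_i.$$

We show that $Z\ge f(c/K)$. This is clear if $c=0$.

Otherwise, let $\ell=\max\{c,|\operatorname{supp}\pi|\}$, and let $T$ index the $\ell$ largest values $v_i$. Then $T$ contains $\operatorname{supp}\pi$.

We have $\pi_i-v_i=-\min\{v_i,\tau\}$. The average of $\min\{v_i,\tau\}$ over $A$ is at most its average over $T$. Indeed, if $\ell=|\operatorname{supp}\pi|$, the latter average is $\tau$. If $\ell=c$, then $T$ maximizes the average among sets of size $c$. Consequently,

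$$Z\ \ge\ \frac c\ell\Big(1-\sum_{i\in T}v_i\Big)+\frac1K\sum_{i\in T}\lambda_i
=\frac1\ell\sum_{i\in T}\Big[\frac c\ell+\lambda_i\frac{\ell-c}K+\kappa_i\frac cK\Big].$$

Each bracket is at least $f(c/K)$, by taking $y=(\ell-c)/K$. ∎

### C.5 One of the two rules has a small loss

Adding a constant to $\kappa$ changes neither $D$ nor either selector, so assume $\min_s\kappa(s)=0$. Then

$$0\le F\le f\le1.$$

Here $F\le f$ follows from $g(n)\le1/n$. For $f\le1$, take $y=0$ and a score with $\kappa(s)=0$.

**The sampling loss.** The function $f$ is nondecreasing, since lowering $x$ enlarges the feasible set and lowers each bracket. Also,

$$f(p)\le\frac px\,f(x)\qquad(0<x\le p).$$

To see this, take a minimizer $(s,y)$ at $x$ and use $y'=\min\{py/x,\,1-p\}$ at $p$. The two price terms grow by a factor of at most $p/x$. The first term is either unchanged or equal to $p$, and $p\le(p/x)\cdot x/(x+y)$ because $x+y\le1$.

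For $p>0$, these two properties give $f(X)\ge f(p)\big(1-(p-X)_+/p\big)$. Since $\mathbb E(p-X)_+=\frac12\mathbb E|X-p|\le\frac12\sqrt{p/K}$,

$$\mathbb Ef(X)\ \ge\ F(p)-\frac{f(p)}{2\sqrt{Kp}}.\tag{10}$$

Put $\delta=K^{-1/3}$.

**Case 1: $F^0=F$ on $[\delta,1]$.** Eq. 9 gives $F^0\ge F-\delta$ on all of $[0,1]$. Priority sampling then satisfies Eq. 8 with $e=\delta$.

**Case 2: $F^0(q)<F(q)$ for some $q\ge\delta$.** There are a score $s$ and a number $n>1$ with

$$\frac qn+\lambda(s)(n-q)+\kappa(s)q\ <\ F(q)\ \le\ \min\big\{1,\ q+\lambda(s)(1-q)+\kappa(s)q\big\}.$$

The first upper bound gives $\kappa(s)<1/\delta$. The second gives $\lambda(s)(n-1)<q(n-1)/n$, so $\lambda(s)<1$.

Using this score and $y=\sqrt p-p$ in the definition of $f$ yields $f(p)\le2\sqrt p+p/\delta$. Apply this bound when $p\le\delta$, and $f\le1$ when $p\ge\delta$. In both ranges,

$$f(p)/\sqrt p\ \le\ 2+\delta^{-1/2}.$$

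By Lemma 6 and Eq. 10, sparsemax satisfies Eq. 8 with

$$e=\frac{2+\delta^{-1/2}}{2\sqrt K}=K^{-1/2}+\tfrac12K^{-1/3}\le\tfrac32K^{-1/3}.$$

At $p=0$, Eq. 8 holds because $F(0)=0$.

In either case, $G_K^{\rm sc}\ge D(\lambda,\kappa)-\frac32K^{-1/3}$. Taking the supremum in Eq. 7 completes the proof. ∎

## D Proof of Theorem 3

We use the standard characterization of convex order (Blackwell, 1953). For finitely supported laws $\rho,\mu$ on $[0,1]$ with equal means, the following are equivalent:

1. $\rho\preceq\mu$.
2. $\mathbb E_\rho(r-\theta)_+\le\mathbb E_\mu(p-\theta)_+$ for all $\theta\in[0,1]$.
3. Some coupling satisfies $\mathbb E[p\mid r]=r$.

**Part (a).** Suppose $\rho\preceq\mu$. Couple $s\sim t$ with $p\sim\mu$ so that $\mathbb E[p\mid s]=r(s)$. For each pair, take a problem with success probability $p$ whose responses all have score $s$. This benchmark has report $R$, and every score selector has accuracy $\bar p$ on it.

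For the inequality, fix $\theta$ and let $B=\{s:r(s)>\theta\}$. Look at the first two responses. If exactly one has its score in $B$, return it. Otherwise choose uniformly between them. With $n=(\alpha+\beta)(B)$, the accuracy on a problem is

$$p+\alpha(B)(1-n)-\big(p-\alpha(B)\big)n=p+\alpha(B)-pn.$$

Since $0\le n\le1$, we have $pn\le\theta n+(p-\theta)_+$. The average accuracy is thus at least

$$\bar p+a(B)-\theta\,t(B)-\mathbb E_\mu(p-\theta)_+ .$$

Here $a(B)-\theta\,t(B)=\mathbb E_\rho(r-\theta)_+$, which proves the inequality. If $\rho\not\preceq\mu$, the gain is positive for some $\theta$.

**Part (b).** Substitute $y=(1-p)\theta$ in the definition of $F$. By Eq. 4, $F$ is a minimum, over $(s,\theta)\in S\times[0,1]$, of concave functions of $p$. It is therefore concave. If $\mu\preceq\mu'$, Eq. 7 gives $\Gamma_K(\mu,a,b)\ge\Gamma_K(\mu',a,b)$ for every $K\ge2$. Theorem 2 transfers this inequality to the limits.

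If $\mu\not\preceq\mu'$, take $S=\operatorname{supp}\mu$, $a(s)=s\mu(s)$ and $b(s)=(1-s)\mu(s)$. Then $\rho=\mu$. By part (a), for all $K\ge2$,

$$G_K^{\rm sc}(\mu,a,b)=\bar p<G_2^{\rm sc}(\mu',a,b)\le G_K^{\rm sc}(\mu',a,b).\qquad∎$$

## E Proof of Theorem 4

### E.1 The harmonic rule

We first show that Eq. 7 may be restricted to prices for which $\lambda$ is a nondecreasing function of precision.

Given any prices, reassign to each score $s$ the existing pair $(\lambda,\kappa)$ that minimizes $\lambda(1-r(s))+\kappa r(s)$, breaking ties in a fixed order. This does not increase $\langle\lambda,b\rangle+\langle\kappa,a\rangle$. It does not decrease $F$, because the set of pairs can only shrink. Hence $D$ does not decrease.

If precisions $r<r'$ receive pairs $(\lambda,\kappa)$ and $(\lambda',\kappa')$, then

$$(\lambda-\lambda')(1-r)+(\kappa-\kappa')r\ \le\ 0\ \le\ (\lambda-\lambda')(1-r')+(\kappa-\kappa')r'.$$

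Multiply the left expression by $r'$ and subtract $r$ times the right expression. This gives $(\lambda-\lambda')(r'-r)\le0$, so $\lambda\le\lambda'$.

With such prices, the selection probabilities of priority sampling are nonincreasing in rank on every pool. Rank $i$ therefore has probability at most $1/i$. The same bound holds for uniform selection. On every pool, the harmonic rule thus obtains at least $1/H_K$ of the accuracy of either rule. By Appendix C.3 and Theorem 2, its guarantee is at least

$$\frac{\max\{\Gamma_K-\bar p,\ \bar p\}}{H_K}\ \ge\ \frac{\Gamma_K}{2H_K}\ \ge\ \frac{G_K}{4H_K}.$$

### E.2 The logarithmic lower bound

**Responses.** Let $S=\{0,1,\dots,J\}$, $\varepsilon=8^{-J}$, and $w_i=\varepsilon2^{-i}$ for $1\le i\le J$. An answer of *type $j$* has mass $w_i$ at each score $i\ge j$. Its total mass $p_j$ is less than $2w_j$.

The *shared problem* has $4^j$ answers of each type $j=1,\dots,J$. Its mass at score $i\ge1$ is

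$$w_i\sum_{j\le i}4^j\le\tfrac43\,\varepsilon2^i.$$

These masses sum to less than one. The remainder is a wrong answer with score zero.

Draw the shared problem with probability $1/2$. For each $i\ge1$, draw with probability $w_i/2$ a deterministic problem whose only response has score $i$. Otherwise draw a deterministic problem with a wrong response of score zero.

**Labels.** In benchmark $j$, the correct answer of the shared problem is a uniformly random answer of type $j$. The deterministic response with score $i\ge1$ is correct exactly when $i<j$. Let $R_j$ be the report.

All $J$ benchmarks have the same response distribution. They also all have $a(0)=0$ and $a(i)=w_i/2$ for $i\ge1$. They therefore share $(a,b)$.

**Every selector does poorly on one benchmark.** Let $x_j$ be the probability that a given selector returns a type-$j$ answer on the shared problem. Some $j$ has $x_j\le1/J$. Since $\varepsilon\le4^{-j}/J$, its accuracy on benchmark $j$ is at most

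$$\tfrac12\big(x_j4^{-j}+\varepsilon\big)\le4^{-j}/J.\tag{11}$$

**A tuned selector does better.** Call scores $1,\dots,j$ accepted, and choose uniformly among accepted responses when there are any. On a problem with accepted mass $n$ and accepted correct mass $h$, this rule has accuracy at least $h\,g(n)$.

Consider any benchmark with report $R_j$. Half of its problems have $p=p_j$. Call these hard. Problems with $p=1$ have total probability $\frac12\sum_{i<j}w_i$, and all others have $p=0$.

The pooled accepted correct mass is $\frac12\sum_{i\le j}w_i$. The pooled accepted mass is at most $\frac12\big(\frac83\varepsilon2^j+\varepsilon\big)\le2\varepsilon2^j$. Hence

$$\mathbb E[h\mid\text{hard}]\ge w_j,\qquad\mathbb E[n\mid\text{hard}]\le4\varepsilon2^j.$$

Put $n_j=16\varepsilon2^j$. By Markov's inequality, at most a quarter of the hard problems have $n>n_j$. Since $h\le2w_j$ on hard problems,

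$$\mathbb E\big[h\,\mathbb 1\{n\le n_j\}\mid\text{hard}\big]\ge w_j/2.$$

Finally, $Kn_j\ge1$ gives $g(n_j)\ge(1-e^{-1})/n_j\ge1/(2n_j)$. Therefore

$$G_K^{\rm sc}(R_j)\ \ge\ \frac12\cdot\frac{w_j}2\cdot\frac1{2n_j}=\frac{4^{-j}}{128}.$$

Comparing this with Eq. 11 proves part (b). ∎
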